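# Active Integrity Constraints and Revision Programs Share One Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caroprese and Truszczyński proved that propositional revision programs and active integrity constraints are equivalent under six pairs of semantics: plain, founded and justified, each with or without minimality of change. Their argument first reduces programs to *proper* ones and then compares the semantics pair by pair. We give a shorter proof. One lemma expresses all the semantics of both formalisms through a single operator, and one set identity shows that the translation preserves this operator. The argument applies directly to arbitrary programs. The reduction to proper programs becomes a consequence, and the same lemma yields the shifting theorems for both formalisms.

KEYWORDS: database repair, active integrity constraints, revision programming

## 1 Introduction

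A database that violates its integrity constraints can usually be corrected in more than one way, and its designer may wish to say which corrections are acceptable. Suppose that $a$ and $b$ must not be stored together, and that $b$ is the one to be given up. This policy can be written as an *active integrity constraint* (Flesca et al. 2004; Caroprese et al. 2006) or as a *revision rule* (Marek and Truszczyński 1998):

$$a,b\supset -b \qquad\qquad \mathbf{out}(b)\leftarrow\mathbf{in}(a).$$

The main theorem of Caroprese and Truszczyński (2011), a paper we cite as CT, states that the choice between these notations is immaterial. A rule-by-rule bijection maps proper revision programs to sets of active integrity constraints. It matches (weak) revisions, founded (weak) revisions and justified (weak) revisions with the repairs of the same names (CT, Theorem 14). Moreover, every program is equivalent to a proper one (CT, Theorem 13).

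The original proof is elementary, but it goes through the semantics twice. The first pass shows, for each kind of revision, that one redundant head literal can be removed. That step is then iterated. The second pass transfers closed sets and minimal closed sets across the translation, and matches the semantics in five steps. Invariance under *shifting* requires a third pass, supported by six auxiliary lemmas.

We go through the definitions once. Given a consistent set $X$ of literals, we take the rules that $X$ triggers and record the intersections of their heads with $X$. An empty intersection signals a violated rule, and a singleton signals a founded literal. None of the semantics needs any other information about the rules. It then remains to check that the translation leaves these intersections unchanged. We work in the propositional setting of CT and use their definitions, but none of their results.

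Section 2 discusses earlier work, and Sections 3 and 4 give the definitions. The proof occupies Sections 5 and 6. Section 7 treats shifting.

## 2 Related Work

The correspondence was first presented by Caroprese and Truszczyński (2008), and we know of no proof other than theirs. The translation of proper rules and the removal of redundant head literals are taken from CT. So are two observations that we prove again: the translation turns the body of a proper rule into the set of non-updatable literals, and a justified action set decides every atom. Shifting of justified revisions was studied by Marek et al. (1999).

Operators for active integrity constraints were developed by Cruz-Filipe (2016) and by Bogaerts and Cruz-Filipe (2017). The operator of Cruz-Filipe applies a constraint when its whole body holds in a database. For normalized constraints it characterizes weak repairs, repairs and foundedness but, as he points out, justified repairs call for a different operator. Feuillade et al. (2019) describe several repair semantics in dynamic logic. Bienvenu and Bourgaux (2023) represent databases by sets of literals, as we do.

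Our operator is adapted from disjunctive logic programming. It is the family $HD_P(X)$ of heads of applicable rules used by Heyninck et al. (2022), with each head intersected with $X$; see also Pelov and Truszczyński (2004). The singleton test is the support condition of Brass and Dix (1997). Comparing programs by their one-step consequences is also an established method (Truszczyński and Woltran 2008). What we add is that this operator, evaluated on consistent sets of literals, determines all the semantics in question and is unchanged by the translation.

## 3 Databases and Updates — Basic Concepts

**Literals.** Fix a finite set $At$ of atoms. We treat the literal $a$, the update action $+a$ and the revision literal $\mathbf{in}(a)$ as three spellings of one object. We do the same with $\mathit{not}\,a$, $-a$ and $\mathbf{out}(a)$. The renamings $ua$ and $lit$ of CT are thus identities. The literals $a$ and $\mathit{not}\,a$ are *dual*, and $X^D$ is the set of duals of the elements of $X$. A set $X$ is *consistent* if $X\cap X^D=\emptyset$.

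**Databases.** A database is a subset of $At$. We represent it by the set of literals true in it, which contains exactly one member of each dual pair. Hence, for a database $Q$ and any set $H$ of literals,

$$H^D\subseteq Q\iff H\cap Q=\emptyset. \tag{1}$$

For databases $I$ and $Q$, the set of *no-effect actions* and the *inertia set* of CT are both $I\cap Q$.

**Updates.** Updating a database $I$ by a consistent set $U$ gives the database $I\circ U=(I\setminus U^D)\cup U$. The update makes the literals of $U$ true and leaves all other atoms alone. Thus, for every database $Q$,

$$U\subseteq I\circ U,\qquad (I\circ U)\setminus I=U\setminus I,\qquad I\circ Q=I\circ(Q\setminus I)=Q. \tag{2}$$

## 4 The Two Formalisms — an Overview

A rule $r$ of either formalism consists of two sets of literals, $body(r)$ and $head(r)$. An empty head is written $\bot$. Satisfaction ($\models$) and closure extend to sets of rules by requiring them for every rule.

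**Active integrity constraints.** An *aic* is a rule $body(r)\supset head(r)$ with $head(r)^D\subseteq body(r)$. Its *non-updatable* literals form the set $nup(r)=body(r)\setminus head(r)^D$. A database $Q$ *satisfies* $r$ if $body(r)\not\subseteq Q$. A set $X$ is *closed* under $r$ if $nup(r)\subseteq X$ implies $head(r)\cap X\neq\emptyset$.

**Definition 1 (Repairs).** Let $\eta$ be a set of aic's, $I$ a database and $E$ a consistent set of literals. With respect to $\langle I,\eta\rangle$, the set $E$ is:

1. a *weak repair* if $E\cap I=\emptyset$ and $I\circ E\models\eta$;
2. *founded* if every $\alpha\in E$ is in the head of some $r\in\eta$ such that $I\circ E$ contains $nup(r)$ and $(head(r)\setminus\{\alpha\})^D$;
3. a *justified weak repair* if there is a consistent set $U$ such that, for $N=I\cap(I\circ U)$, we have $E=U\setminus N$ and $U$ is minimal among the supersets of $N$ closed under $\eta$.

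A *founded weak repair* is a weak repair that is founded. In each of the three notions, the word "weak" is dropped if in addition no $E'\subsetneq E$ satisfies $I\circ E'\models\eta$. □

**Revision programs.** A *revision program* is a set of rules $head(r)\leftarrow body(r)$. It is *proper* if $head(r)\cap body(r)^D=\emptyset$ for each of its rules. A set $X$ is *closed* under $r$ if $body(r)\subseteq X$ implies $head(r)\cap X\neq\emptyset$. A database *satisfies* $r$ if the same implication holds for it.

**Definition 2 (Revisions).** Let $P$ be a revision program, $I$ a database and $E$ a consistent set of literals. With respect to $\langle I,P\rangle$, the set $E$ is:

1. a *weak revision* if $E\cap I\cap(I\circ E)=\emptyset$ and $I\circ E\models P$;
2. *founded* if every $\alpha\in E$ is in the head of some $r\in P$ such that $I\circ E$ contains $body(r)$ and $(head(r)\setminus\{\alpha\})^D$;
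3. a *justified weak revision* if there is a consistent set $U$ such that, for $N=I\cap(I\circ U)$, we have $E=U\setminus N$ and $U$ is a minimal set closed under $P\cup\{\alpha\leftarrow\ \mid\alpha\in N\}$.

A *founded weak revision* is a weak revision that is founded. The word "weak" is dropped if in addition no $E'\subsetneq E$ satisfies $I\circ E'\models P$. □

CT also phrase the last requirement, for justified revisions, as "$E$ is a revision". The two readings agree, because Lemma 1 below shows that justified weak revisions are weak revisions.

We allow the rule with empty head and empty body, which CT exclude from revision programs. The translation below pairs it with the empty aic and with no other rule, so one may equally exclude it on both sides.

## 5 One Operator for All the Semantics

Let $\Pi$ be a set of aic's or a revision program. We say *solution* to mean a repair in the first case and a revision in the second. The *trigger* $t(r)$ of a rule is $nup(r)$ for an aic and $body(r)$ for a revision rule.

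**Definition 3 (Support operator).** For a consistent set $X$ of literals, let

$$S_\Pi(X)=\{\,head(r)\cap X \mid r\in\Pi,\ t(r)\subseteq X\,\}.\qquad\Box$$

Given a database $I$ and a consistent set $E$, put $R=I\circ E$ and consider four conditions:

- **(W)** $E\cap I=\emptyset$ and $\emptyset\notin S_\Pi(R)$;
- **(F)** $\{\alpha\}\in S_\Pi(R)$ for every $\alpha\in E$;
- **(J)** $\emptyset\in S_\Pi(X)$ for every $X$ with $I\cap R\subseteq X\subsetneq R$;
- **(M)** $\emptyset\in S_\Pi(I\circ E')$ for every $E'\subsetneq E$.

**Lemma 1.** *The set $E$ is founded with respect to $\langle I,\Pi\rangle$ if and only if (F) holds. It is a solution of a given type for $\langle I,\Pi\rangle$ if and only if it satisfies the conditions listed for that type:*

| | plain | founded | justified |
|---|---|---|---|
| weak solution | W | W, F | W, J |
| solution | W, M | W, F, M | W, J, M |

**Proof:** By Definition 3, a consistent set $X$ is closed under $\Pi$ exactly when $\emptyset\notin S_\Pi(X)$. For a database, being closed is the same as satisfying $\Pi$. This is the definition for revision rules, and for aic's it follows from (1) and $body(r)=t(r)\cup head(r)^D$. Also, $E\cap I\cap R=E\cap I$ because $E\subseteq R$. So (W) describes weak solutions, and (M) is the condition for dropping the word "weak".

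Let $\alpha\in E$, so that $\alpha\in R$. By (1), the requirements $\alpha\in head(r)$ and $(head(r)\setminus\{\alpha\})^D\subseteq R$ together say that $head(r)\cap R=\{\alpha\}$. So (F) describes foundedness.

A set is closed under the rule $\alpha\leftarrow$ exactly when it contains $\alpha$. Hence item 3 of either definition asks for a consistent $U$ that is a minimal closed superset of $I\cap Q$, where $Q=I\circ U$, and for which $E=U\setminus(I\cap Q)$. Such a $U$ contains $I\cap Q$, and $Q\setminus I\subseteq U\subseteq Q$ by (2). Therefore $U=Q$ and $E=Q\setminus I$, and (2) gives $R=Q$. Thus $E\cap I=\emptyset$ and $R$ is a minimal closed superset of $I\cap R$, which is what (W) and (J) say. Conversely, if (W) and (J) hold, then $U=R$ has the required properties, since $I\circ R=R$ and $R\setminus I=E\setminus I=E$ by (2). □

## 6 The Connection between the Formalisms

For an arbitrary revision rule $r=(H\leftarrow B)$, define

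$$AIC(r)\;=\;\big(\,B\cup H^D\ \supset\ H\setminus B^D\,\big).$$

This is an aic, since the dual of its head is $H^D\setminus B$, a subset of its body. If $r$ is proper, the head is $H$ and we recover the translation of CT. We also put $prop(r)=(H\setminus B^D\leftarrow B)$. Both maps act on programs rule by rule.

**Theorem 1 (CT, Theorems 13 and 14).** *Let $P$ be a revision program, proper or not, and let $I$ be a database.*

1. *A set $E$ is a (weak) revision, a founded (weak) revision or a justified (weak) revision for $\langle I,P\rangle$ if and only if it is, respectively, a (weak) repair, a founded (weak) repair or a justified (weak) repair for $\langle I,AIC(P)\rangle$.*
2. *The map $AIC$ restricts to a bijection from proper revision programs onto sets of aic's.*
3. *The program $prop(P)$ is proper, and $\langle I,prop(P)\rangle$ has the same revisions of each of the six types as $\langle I,P\rangle$.*

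**Proof:** Let $r=(H\leftarrow B)$. The rules $r$ and $AIC(r)$ have the same trigger, because

$$nup(AIC(r))=(B\cup H^D)\setminus(H^D\setminus B)=B.$$

A consistent set $X$ that contains $B$ is disjoint from $B^D$, so $(H\setminus B^D)\cap X=H\cap X$. Therefore

$$S_{AIC(P)}=S_P,$$

and part 1 follows from Lemma 1.

For an aic $s$, let $RP(s)=(head(s)\leftarrow nup(s))$. By the definition of $nup$, this rule is proper and $AIC(RP(s))=s$. The trigger computation above gives $RP(AIC(r))=prop(r)$, which is $r$ when $r$ is proper. This proves part 2. It also shows that $prop(P)$ is proper and that $AIC(prop(P))=AIC(P)$, so part 3 follows from part 1. □

The next example uses a program from CT. It shows why the operator has to record more than which sets are closed.

**Example 1.** Let $At=\{a\}$, let $I=\{\mathit{not}\,a\}$ be the empty database, and let

$$P=\{\mathbf{in}(a)\leftarrow\mathbf{out}(a),\quad \mathbf{in}(a)\leftarrow\mathbf{in}(a)\}.$$

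The first rule is not proper. The translation consists of the aic's $\mathit{not}\,a\supset\bot$ and $a,\mathit{not}\,a\supset +a$. On both sides we have

$$S(\{a\})=\{\{a\}\},\qquad S(\{\mathit{not}\,a\})=\{\emptyset\},\qquad S(\emptyset)=\emptyset.$$

So $E=\{a\}$ satisfies (W), (F) and (M), but not (J). It is a founded solution that is not justified. Every set is closed under the second rule, yet deleting that rule makes (F) fail. □

## 7 Shifting

Let $W\subseteq At$. The *shift* $T_W$ replaces a literal by its dual if its atom is in $W$, and fixes all other literals. It acts elementwise on sets, rules and sets of rules. When a database $I$ is read as a set of atoms, $T_W(I)$ is the symmetric difference $I\div W$.

**Theorem 2 (CT, Section 13).** *Let $\Pi$ be a set of aic's or a revision program, $I$ a database, $E$ a consistent set of literals and $W\subseteq At$. Then $E$ is founded, or is a solution of one of the six types, for $\langle I,\Pi\rangle$ if and only if $T_W(E)$ has the same property for $\langle T_W(I),T_W(\Pi)\rangle$.*

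**Proof:** The map $T=T_W$ is a permutation of the literals that commutes with duality. It therefore permutes the consistent sets and the databases, preserves inclusion in both directions, and commutes with $\cap$, $\circ$, $head$ and $t$. Hence, for every consistent $X$,

$$S_{T(\Pi)}(T(X))=\{T(Y)\mid Y\in S_\Pi(X)\}.$$

Each of (W), (F), (J) and (M) thus holds for $I,\Pi,E$ exactly when it holds for $T(I),T(\Pi),T(E)$. Lemma 1 completes the proof. □

## 8 Conclusion

In the propositional setting, the six semantics of either formalism depend on the rules only through the operator $S_\Pi$. The equivalence theorem of Caroprese and Truszczyński then reduces to the identity $S_{AIC(P)}=S_P$, and no preliminary reduction to proper programs is needed. The same identity will transfer any further semantics that can be defined from the initial database and this operator.
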